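\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Id}{{\rm I}_d}

\title{Universal consistency and separation rates of two tests of multivariate normality based on a characterizing PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"orr, Ebner and Henze derived two affine invariant tests of $d$-variate normality from the equation $\Delta f=(|t|^2-d)f$. Their statistic $T_{n,a}$ estimates one side of this equation, and $U_{n,a}$ estimates both. They proved consistency under a finite fourth moment and conjectured that this condition is superfluous. We prove both conjectures by a finite-sample exponential bound on the type II error that is uniform over all distributions. We also determine the smallest BHEP distance from normality at which detection is guaranteed. If $d\ge2$, it is of exact order $(\log n)^{-(d+3)/2}$ for $T_{n,a}$. For $U_{n,a}$, it is $n^{-1/2}$ times an exactly determined, at most logarithmic factor if $a\le1$. If $a>1$, it is $n^{-\theta(a)/2}$ up to logarithmic factors, with an explicit $\theta(a)<1$. Double estimation thus turns a logarithmic rate into a polynomial one.
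\end{abstract}

\section{Introduction}
A goodness-of-fit test that rests on a characterizing equation accepts the hypothesis if an empirical transform almost solves the equation. Its power therefore depends on whether approximate solutions are close to the exact one. This paper studies that question for the harmonic oscillator, which underlies the tests of multivariate normality in \cite{DEHa,DEHb}.

Fix $d\ge1$, and let $X,X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\R^d$ with an arbitrary law $P$. The hypothesis is $H_0:P\in\mathcal N_d$, the class of nondegenerate normal laws. We write $|\cdot|$ for the Euclidean norm and $\gamma={\rm N}_d(0,\Id)$. This law has density $\varphi$ and characteristic function $\psi(t)=e^{-|t|^2/2}$. The Fourier transform of a measure or density $\mu$ is $\widehat\mu(t)=\int e^{\ii t^\top y}\mu({\rm d}y)$. Let $\overline X_n$ and $S_n$ be the sample mean and the sample covariance matrix with divisor $n$, and put
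\[
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad \psi_n(t)=\frac1n\sum_{j=1}^ne^{\ii t^\top Y_{n,j}}.
\]
For $a>0$, let $w_a(t)=e^{-a|t|^2}$, and let $\|\cdot\|_a$ be the norm of $\HH_a=L^2(w_a(t)\dd t)$. The operator
\[
H=-\Delta+|\cdot|^2-d
\]
commutes with the Fourier transform and annihilates $\psi$. The statistics of \cite{DEHa} and \cite{DEHb} are, respectively,
\[
T_{n,a}=n\|\Delta\psi_n-\Delta\psi\|_a^2,\qquad U_{n,a}=n\|H\psi_n\|_a^2 .
\]
We set both equal to $\infty$ if $S_n$ is singular. Each test rejects $H_0$ if its statistic exceeds the $(1-\alpha)$-quantile of its null distribution, where $0<\alpha<1$.

Under $H_0$, each statistic converges in law to the squared norm of a nonzero centered Gaussian element of a Hilbert space (Theorem 4.1 of \cite{DEHa}, Theorem 3.1 of \cite{DEHb}; numbers refer to the arXiv versions). Hence the limit laws are continuous and the critical values are bounded. Theorem 4.1 and Corollary 4.2 of \cite{DEHb} state that $U_{n,a}/n$ has a positive almost sure limit, and that the test is consistent, under each fixed absolutely continuous alternative with $\E|X|^4<\infty$. Corollary 6.3 of \cite{DEHa} is the analogue for $T_{n,a}$. Both papers end with the conjecture that consistency holds against every alternative. Moreover, \cite{DEHb} asks how the second estimation affects power and examines this by simulation.

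We prove both conjectures in a quantitative form, which also answers the latter question in the worst-case sense. Fix any $b\ge a$, and measure the distance of $P$ from normality by
\[
\rho(P)=\inf_A\big\|\widehat{P^A}-\psi\big\|_b,
\]
where $P^A$ is the image of $P$ under a nonsingular affine map $A$. This is the distance behind the Baringhaus--Henze--Epps--Pulley (BHEP) test \cite{BH,HW}, made invariant without the use of moments. It vanishes only on $\mathcal N_d$. Theorem \ref{thmpower} states that, for \emph{every} $P$,
\begin{equation}\label{main}
\PP(H_0\text{ is not rejected})\le\exp\Big(-\frac n2\Big(\frac b\pi\Big)^{d/2}\big(\rho(P)-C\varepsilon_n\big)_+^2\Big),
\end{equation}
where $C$ does not depend on $P$ or $n$, and $\varepsilon_n$ is given in Table \ref{rates}. The exponent $\theta$ in that table is defined by
\begin{equation}\label{theta}
c=\sqrt{1+\frac1a},\qquad q=\frac{c-1}{c+1},\qquad r=\frac{2-c}{2+c},\qquad \theta=\theta(a)=\frac{\log r}{\log q}.
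\end{equation}
We use $c$ and $q$ for all $a>0$, but $r$ and $\theta$ only for $a\ge1$. Note that $q=r$ if $a=1$ and $q<r<1/3$ if $a>1$. For example, $\theta(2)\approx0.62$, $\theta(3)=1/2$ and $\theta(5)\approx0.40$. By Theorem \ref{thmsharp}, no entry of the table can be improved, except for the power of $\log n$ in the last row.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ll}
 & & $U_{n,a}$ & $T_{n,a}$\\ \hline
$d=1$ & $a>0$ & $n^{-1/2}$ & $n^{-1/2}$\\
$d=2,3$ & $a<1$ & $n^{-1/2}$ & $(\log n)^{-(d+3)/2}$\\
$d=4$ & $a<1$ & $n^{-1/2}(\log\log n)^{1/2}$ & $(\log n)^{-(d+3)/2}$\\
$d\ge5$ & $a<1$ & $n^{-1/2}(\log n)^{(d-4)/4}$ & $(\log n)^{-(d+3)/2}$\\
$d\ge2$ & $a=1$ & $n^{-1/2}(\log n)^{d/4}$ & $(\log n)^{-(d+3)/2}$\\
$d\ge2$ & $a>1$ & $n^{-\theta/2}(\log n)^{C}$ & $(\log n)^{-(d+3)/2}$
\end{tabular}
\caption{The separation rates $\varepsilon_n$}\label{rates}
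\end{table}

The closest earlier result is the theorem of Cs\"org\H{o} \cite{Cs} that the BHEP test is consistent against every alternative; see \cite{EH} for a survey. Up to a factor, $\|H\widehat\mu\|_a$ is a kernel Stein discrepancy of second order. For first-order discrepancies with a Gaussian kernel, Gorham and Mackey \cite{GM} showed that widely spread mass can go unnoticed if $d\ge3$, and that tightness restores control of weak convergence; see also \cite{BSGM}. Our logarithmic factors for $a<1$ and $d\ge4$ have a similar origin. We use several known tools: the semigroup solution of Stein equations \cite{Ba}, the Rademacher chaos bounds of \cite{YC,Sr}, and Mehler's expansion of the Gaussian kernel. The latter has been applied to the null distribution of the Epps--Pulley statistic in \cite{EH2,GPT}.

Sections \ref{secU} and \ref{seclarge} prove a deterministic stability inequality for $H$, and Section \ref{secT} proves one for $\Delta$. Section \ref{secalt} deduces \eqref{main}. Section \ref{secsharp} constructs alternatives that remain undetected, and Section \ref{secconc} concludes.

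Throughout, $C$ denotes positive constants that depend only on $a,b,d,\alpha$ and may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The norms $\|\cdot\|_{L^p}$ refer to Lebesgue measure, and $Z$ has the law $\gamma$.

\section{Stability of the equation behind $U_{n,a}$}\label{secU}
In Sections \ref{secU}--\ref{secT}, $\mu$ is a \emph{standardized} probability measure, i.e., it has mean $0$ and covariance matrix $\Id$. The empirical law of $Y_{n,1},\ldots,Y_{n,n}$ is standardized whatever $P$ is. We put $f=\widehat\mu-\psi$ and $g=H\widehat\mu$. With $H$ acting on $y$,
\begin{equation}\label{g}
g(t)=\int He^{\ii t^\top y}\mu({\rm d}y)=\int(|y|^2+|t|^2-d)e^{\ii t^\top y}\mu({\rm d}y),\qquad |g(t)|\le2d+|t|^2 .
\end{equation}
Let $0<\delta\le\delta_0$, where $\delta_0=\delta_0(a,d)$ is sufficiently small. Define $\ell(\delta)$ to be $1$ if $d\le3$, $(\log\log(1/\delta))^{1/2}$ if $d=4$, and $(\log(1/\delta))^{(d-4)/4}$ if $d\ge5$.

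\begin{theorem}\label{thmU}
If $\mu$ is standardized and $\|H\widehat\mu\|_a\le\delta$, then
\[
\|\widehat\mu-\psi\|_a\lesssim
\begin{cases}
\delta, & d=1,\\
\delta\,\ell(\delta), & a<1,\\
\delta\,(\log(1/\delta))^{d/4}, & d\ge2,\ a=1,\\
\delta^{\theta}(\log(1/\delta))^{C}, & d\ge2,\ a>1.
\end{cases}
\]
\end{theorem}

Inverting $H$ determines $\widehat\mu$ only up to a multiple of $\psi$. The next two lemmas control this multiple.

\begin{lemma}\label{lemmass}
Let $a'\in\{a,2a\}$, $\kappa\in\R$ and $v=\widehat\mu-\kappa\psi$. If $\|v\|_{a'}+\|Hv\|_{a'}\lesssim\delta$, then
\[
|\kappa-1|+\sup_{|t|\le1}|f(t)|\lesssim\delta\ell(\delta).
\]
\end{lemma}

\begin{proof}
Clearly $|\kappa|\lesssim1$. Let $m$ and $m_0$ be the densities of the convolutions of $\mu$ and $\gamma$ with ${\rm N}_d(0,2a'\Id)$. Put $z=m-\kappa m_0$, so that $\widehat z=vw_{a'}$. With $w=w_{3a'/2}$, integration by parts and $\Delta v=(|t|^2-d)v-Hv$ give
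\[
\int|\nabla v|^2w=\frac12\int|v|^2\Delta w-{\rm Re}\int\overline v\,\Delta v\,w\lesssim\delta^2 .
\]
Hence $\|(1-\Delta)\widehat z\|_{L^2}\lesssim\delta$, that is, $\|(1+|y|^2)z\|_{L^2}\lesssim\delta$.

Put $d'=d(1+2a')$, and choose $L\asymp\sqrt{\log(1/\delta)}$ with $L^2\ge2d'$ and $\int_{|y|>L}|y|^2m_0\le\delta$. By the Cauchy--Schwarz inequality,
\[
\int_{|y|\le L}|z|\lesssim\delta\Big(\int_{|y|\le L}(1+|y|^2)^{-2}\dd y\Big)^{1/2}\lesssim\delta\ell(\delta).
\]
Since $\mu$ is standardized, $\int(|y|^2-d')z=0$. Since $m\ge0$, it follows that
\[
\frac{L^2}2\int_{|y|>L}m\le\int_{|y|>L}(|y|^2-d')m\le C\delta+L^2\int_{|y|\le L}|z| .
\]
Thus $\sup|vw_{a'}|\le\|z\|_{L^1}\lesssim\delta\ell(\delta)$. The assertion follows because $v(0)=1-\kappa$.
\end{proof}

Let $\mu^\circ$ be the average of $\mu$ over the orthogonal group. It is standardized, and $f^\circ=\widehat{\mu^\circ}-\psi$ is the corresponding average of $f$. Averaging commutes with $H$ and does not increase any of the weighted norms.

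\begin{lemma}\label{lemrad}
Let $d\ge2$, $a\ge1$ and $\|g\|_a\le\delta$. Then, for all $t\in\R^d$ and $\kappa\in\R$,
\begin{align}
|f^\circ(t)|&\lesssim\delta\ell(\delta)(1+|t|)e^{a|t|^2/2},\label{rad}\\
\|f\|_a&\lesssim\|\widehat\mu-\kappa\psi\|_a+\delta\ell(\delta).\label{kappa}
\end{align}
\end{lemma}

\begin{proof}
Write $\widehat{\mu^\circ}(t)=\psi(t)m(|t|)$ and $H\widehat{\mu^\circ}(t)=g^\circ(|t|)$. Then
\[
x^{d-1}e^{-x^2}m'(x)=-\int_0^xs^{d-1}e^{-s^2/2}g^\circ(s)\dd s ,
\]
so $|m'(x)|\lesssim\delta x^{1-d/2}e^{(a+1)x^2/2}$ by the Cauchy--Schwarz inequality. Integration from $1$ to $|t|$ yields
\[
|\widehat{\mu^\circ}(t)-m(1)\psi(t)|\lesssim\delta\big(|t|+|t|^{1-d/2}\big)e^{a|t|^2/2}.
\]
The right side has norm $\lesssim\delta$ in $\HH_{2a}$. Lemma \ref{lemmass} therefore applies to $\mu^\circ$ and $m(1)$, and together with the last display it gives \eqref{rad}. Finally, $|\kappa-1|\,\|\psi\|_{2a}\le\|f^\circ\|_{2a}+\|\widehat\mu-\kappa\psi\|_a$, which implies \eqref{kappa}.
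\end{proof}

We invert $H$ by means of its heat semigroup. For $0\le\tau\le1$ and $t\in\R^d$, put
\[
u=\sqrt{1-\tau^2}\,t,\qquad \Phi_{\tau,t}(y)=(1+\tau)^{d/2}\exp\Big(-\frac\tau2(|t|^2+|y|^2)+\ii u^\top y\Big),\qquad J_\tau(t)=\int H\Phi_{\tau,t}\dd\mu .
\]
Differentiation shows that $2(1-\tau^2)\partial_\tau\Phi_{\tau,t}=-H\Phi_{\tau,t}$, whence
\begin{equation}\label{semi}
\widehat\mu(t)-\int\Phi_{\tau_1,t}\dd\mu=\int_0^{\tau_1}\frac{J_\tau(t)}{2(1-\tau^2)}\dd\tau,\qquad 0<\tau_1<1 .
\end{equation}
From now on, $\kappa=2^{d/2}\int\psi\dd\mu$. Then $\int\Phi_{1,t}\dd\mu=\kappa\psi(t)$, and
\begin{equation}\label{end}
\Big|\int\Phi_{\tau_1,t}\dd\mu-\kappa\psi(t)\Big|\lesssim(1+|t|^2)\sqrt{1-\tau_1}.
\end{equation}
Moreover, \eqref{g} and $e^{-\tau|y|^2/2}=\E e^{\ii\sqrt\tau Z^\top y}$ give
\begin{equation}\label{J}
J_\tau(t)=(1+\tau)^{d/2}e^{-\tau|t|^2/2}\,\E g(u+\sqrt\tau Z).
\end{equation}

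\begin{proof}[Proof of Theorem \ref{thmU}, first three cases]
Let $a\le1$, and put $\lambda=\sqrt{(1-\tau)/(1+\tau)}$, so that ${\rm d}\tau/(1-\tau^2)=-{\rm d}\lambda/\lambda$. Writing out the expectation in \eqref{J}, we obtain
\[
e^{-a|t|^2/2}J_\tau(t)=\int\mathcal K_\lambda(t,x)g(x)e^{-a|x|^2/2}\dd x,
\]
where
\[
\mathcal K_\lambda(t,x)=\big(\pi(1-\lambda^2)\big)^{-d/2}\exp\Big(-\frac{(1+a)|t-\lambda x|^2+(1-a)|x-\lambda t|^2}{2(1-\lambda^2)}\Big).
\]
Since $\int\mathcal K_\lambda\dd t\lesssim1$ and $\int\mathcal K_\lambda\dd x\lesssim\lambda^{-d}$, Schur's test gives $\|J_\tau\|_a\lesssim\lambda^{-d/2}\delta$.

For $\lambda\le1/2$ we use cancellation. The integral with $\mathcal K_0$ in place of $\mathcal K_\lambda$ vanishes, because $\int g\psi=\int\widehat\mu\,H\psi=0$. The identity $|t-\lambda x|^2-|x-\lambda t|^2=(1-\lambda^2)(|t|^2-|x|^2)$ shows that the exponent differs from $-|t-\lambda x|^2/(1-\lambda^2)$ by a term free of $\lambda$. Therefore
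\[
|\partial_\lambda\mathcal K_\lambda|\lesssim(1+|x|)(1+|t-\lambda x|^2)\mathcal K_\lambda,\qquad \mathcal K_\lambda\lesssim e^{-a|t-\lambda x|^2-(1-a)|x|^2/8}.
\]
By Minkowski's inequality,
\[
\|J_\tau\|_a\lesssim\lambda\int(1+|x|)e^{-(1-a)|x|^2/8}|g(x)|e^{-a|x|^2/2}\dd x\lesssim\lambda R^{1+d/2}\delta ,
\]
where $R=2$ if $a<1$ and $R=2\sqrt{\log(1/\delta)}$ if $a=1$. The last step is the Cauchy--Schwarz inequality, except that \eqref{g} is used on $|x|>R$ if $a=1$. Let $\tau_1\to1$ in \eqref{semi} and split the integral at $\lambda=1/R$. This yields $\|\widehat\mu-\kappa\psi\|_a\lesssim R^{d/2}\delta$. Lemma \ref{lemmass} now gives the second case, and \eqref{kappa} gives the third.

It remains to treat $d=1$, $a\ge1$. If $G\in C^1(\R)$, $G(0)=0$, and $G,G'$ decay rapidly, then
\begin{equation}\label{hardy}
{\rm Re}\int(G'+stG)\,\frac{\overline G}t\dd t=\frac12\|G/t\|_{L^2}^2+s\|G\|_{L^2}^2,\qquad s\in\R .
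\end{equation}
Put $G=fe^{-at^2/2}$ and $G_1=G'+(a+1)tG$. Both vanish at $0$, and $G_1'+(a-1)tG_1=-ge^{-at^2/2}$. Applied to $G_1$, \eqref{hardy} gives $\|G_1/t\|_{L^2}\le2\delta$. Applied to $G$, it gives $(a+1)\|G\|_{L^2}\le\|G_1/t\|_{L^2}$. Hence $\|f\|_a\le2\delta/(a+1)$.
\end{proof}

\section{The case $a>1$}\label{seclarge}
Let $d\ge2$, $a>1$ and $\|g\|_a\le\delta$. The kernel $\mathcal K_\lambda$ now grows in $x$ for small $\lambda$, and we have to make stronger use of the positivity of $\mu$.

Recall \eqref{theta}, and let $K$ be the largest integer with $q^{K/2}\ge\delta$. Then $K\asymp\log(1/\delta)$ and $r^{K/2}\asymp\delta^\theta$. In this section, $x\preceq y$ means $x\le K^Cy$. We put $R=2\sqrt{\log(1/\delta)}$, so that $\int_{|t|>R}w_a\lesssim\delta^2$.

Let $e_k$, $k\in\mathbb N_0^d$, be the orthonormal Hermite functions, scaled so that $e_0$ is a multiple of $e^{-c|y|^2/2}$. Write $G_k=\int Ge_k$ and $|k|=k_1+\dots+k_d$. The span $\cE_N$ of the $e_k$ with $|k|\le N$ consists of the polynomials of degree at most $N$ times $e^{-c|y|^2/2}$. We use two standard facts, see \cite{Sz}. First, $\partial_j$ and multiplication by $y_j$ map $\cE_N$ into $\cE_{N+1}$, with $L^2$-operator norm $\lesssim\sqrt{N+1}$. Second, the $e_k$ are uniformly bounded, so on $\cE_N$ the $L^2$- and $L^\infty$-norms are at most $C(N+1)^C$ times either the $L^1$- or the $L^2$-norm.

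Mehler's formula states that, for $|z|<1$,
\begin{equation}\label{mehler}
\sum_kz^{|k|}e_k(x)e_k(y)=\Big(\frac c{\pi(1-z^2)}\Big)^{d/2}\exp\Big(-\frac c4\,\frac{1-z}{1+z}|x+y|^2-\frac c4\,\frac{1+z}{1-z}|x-y|^2\Big).
\end{equation}
For $z=q$, the right side is a multiple of $\psi(x)\psi(y)\int e^{\ii t^\top(x-y)}w_a(t)\dd t$. Hence the map that sends $t\mapsto e^{\ii t^\top y}$ to the sequence $(q^{|k|/2}e_k(y)/\psi(y))_k$ extends to a multiple of an isometry of $\HH_a$ into $\ell^2$. By duality, each $G\in\cE_N$ has a representation
\begin{equation}\label{rkhs}
\frac{G(y)}{\psi(y)}=\int e^{\ii t^\top y}\phi(t)w_a(t)\dd t,\qquad\|\phi\|_a^2\lesssim\sum_kq^{-|k|}|G_k|^2 .
\end{equation}

The next lemma is the key step. Its use of Gauss quadrature follows the classical proof of the Chebyshev--Markov--Stieltjes inequalities \cite{Sz}.

\begin{lemma}\label{lempos}
For $G\in\cE_{K+6}$ and $0\le s\le1$, we have $\int|(G/\psi)(sy)|\,\mu({\rm d}y)\preceq\|G\|_{L^2}$.
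\end{lemma}

\begin{proof}
Let $\|G\|_{L^2}=1$ and $G=\Pi e^{-c|y|^2/2}$, so that $|\Pi|+|\nabla\Pi|\preceq e^{c|y|^2/2}$. We construct a radial majorant of $|G|$ of almost the same degree.

Let $m=\lceil(K+7)/2\rceil$. Let $x_i$, $\lambda_i$ and $l_i$ be the nodes, weights and Lagrange polynomials of the $m$-point Gauss quadrature for ${\rm N}(0,1/c)$. The nodes are symmetric about $0$, and $|x_i|\lesssim\sqrt m$. For a unit vector $\omega$, the polynomial $p(x)=\Pi(x\omega)$ has degree at most $2m-1$. It thus equals its Hermite interpolant:
\[
p(x)=\sum_{i=1}^m\big[p(x_i)\big(1-cx_i(x-x_i)\big)+p'(x_i)(x-x_i)\big]l_i(x)^2 .
\]
With the even polynomial $\Lambda(x)=\sum_ie^{cx_i^2/2}l_i(x)^2$, it follows that
\[
|G(y)|\preceq W(y):=(1+|y|^2)\Lambda(|y|)e^{-c|y|^2/2},\qquad W\in\cE_{K+8}.
\]
Gauss quadrature underestimates the integral of a function whose derivative of order $2m$ is nonnegative. For $x\mapsto e^{cx_ix}$ this gives $\lambda_ie^{cx_i^2}\le e^{cx_i^2/2}$. Consequently,
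\[
\int\Lambda\dd{\rm N}(0,1/c)=\sum_i\lambda_ie^{cx_i^2/2}\le m .
\]
The two standard facts, applied in dimension one to $\Lambda(x)e^{-cx^2/2}\ge0$, now show that $W(y)\preceq(1+|y|)^{-d-1}$. In particular, $\|W\|_{L^2}\preceq1$.

Since $W$ is radial, we may replace $\mu$ by $\mu^\circ$. Then \eqref{rkhs} gives
\[
\int\frac W\psi(sy)\,\mu({\rm d}y)\le\int\frac W\psi(sy)\,\gamma({\rm d}y)+Cq^{-K/2}\|W\|_{L^2}\|f^\circ(s\,\cdot)\|_a .
\]
The first term is $\preceq\int(1+s|y|)^{-d-1}e^{-(1-s^2)|y|^2/2}\dd y\lesssim1$. Using \eqref{rad} on $|t|\le R$ and $|f^\circ|\le2$ elsewhere, we get $\|f^\circ(s\,\cdot)\|_a\preceq\delta\le q^{K/2}$. This completes the proof.
\end{proof}

\begin{lemma}\label{lemJ}
For $1/K\le\tau<1$ and $|t|\le R$, we have $|J_\tau(t)|\preceq\delta^\theta e^{|t|^2/2}$.
\end{lemma}

\begin{proof}
Put $B=r^{K/2}e^{|t|^2/2}$, $\Phi=\Phi_{\tau,t}$, $G=\psi\Phi$ and $p=1+\tau$. Integrating \eqref{mehler} against $G(x)\overline{G(y)}$ gives
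\[
\sum_kz^{|k|}|G_k|^2=\frac{(2p\sqrt{\pi c})^d\,e^{-\tau|t|^2}}{\big((p+c)^2-z^2(p-c)^2\big)^{d/2}}\exp\Big(\frac{(z-1)|u|^2}{p+c-z(p-c)}\Big).
\]
Since $|p-c|<r(p+c)$, this identity extends analytically to $|z|\le1/r$. The argument of the last exponential increases on $[0,1/r]$. At $z=1/r$ it equals $|u|^2/(1-\tau)=(1+\tau)|t|^2$. For $z=(1-1/K)/r$, the series is therefore $\preceq e^{|t|^2}$. Let $G^*$ be the orthogonal projection of $G$ onto $\cE_K$. As $1\le z\le1/q$ and $z^{-K/2}\asymp r^{K/2}$, we conclude that
\begin{equation}\label{split}
\|G-G^*\|_{L^2}\preceq B,\qquad\delta\Big(\sum_{|k|\le K}q^{-|k|}|G_k|^2\Big)^{1/2}\preceq B .
\end{equation}
By \eqref{g}, \eqref{rkhs} and \eqref{split}, $|\int H(G^*/\psi)\dd\mu|=|\int g\phi w_a|\preceq B$. It remains to bound $\int|H\cR|\dd\mu$, where $\cR=(G-G^*)/\psi$.

The operator $\mathcal A=\nabla+py-\ii u$ annihilates $G$. Hence the components of $V=\mathcal A(G-G^*)=-\mathcal AG^*$ belong to $\cE_{K+1}$. Since $|u|\lesssim\sqrt K$,
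\[
\|V_j\|_{L^2}^2=\langle G-G^*,\mathcal A_j^*V_j\rangle_{L^2}\preceq B\|V_j\|_{L^2},
\]
so $\|V\|_{L^2}\preceq B$. Furthermore,
\begin{equation}\label{ode}
\nabla\cR=V/\psi+(\ii u-\tau y)\cR ,
\end{equation}
which means that $\nabla(\cR/\Phi)=V/(\psi\Phi)$. Thus
\[
\cR(y)=\cR(0)\frac{\Phi(y)}{\Phi(0)}+\int_0^1\frac{\Phi(y)}{\Phi(sy)}\,y^\top\frac V\psi(sy)\dd s .
\]
On the unit ball, the integral is $\preceq B$, and so is the $L^2$-norm of $\cR$. Therefore $|\cR(0)|\preceq B$. Because $\tau\ge1/K$,
\[
(1+|y|^2)^2\Big|\frac{\Phi(y)}{\Phi(sy)}\Big|=(1+|y|^2)^2e^{-\tau(1-s^2)|y|^2/2}\preceq(1+|sy|^2)^2 .
\]
Lemma \ref{lempos}, applied to $(1+|y|^2)^2V_j\in\cE_{K+5}$, now yields $\int(1+|y|^2)|\cR|\dd\mu\preceq B$.

Finally, take the divergence in \eqref{ode} and substitute \eqref{ode} once more. We obtain $H\cR=\widetilde V/\psi+\Pi\cR$, where $\widetilde V\in\cE_{K+2}$, $\|\widetilde V\|_{L^2}\preceq B$ and $|\Pi(y)|\preceq1+|y|^2$. Another application of Lemma \ref{lempos} gives $\int|H\cR|\dd\mu\preceq B$.
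\end{proof}

\begin{proof}[Proof of Theorem \ref{thmU}, last case]
Let $\tau\le1/K$ and $|t|\le R$. Then
\[
\E e^{a|u+\sqrt\tau Z|^2}=(1-2a\tau)^{-d/2}e^{a|u|^2/(1-2a\tau)}\lesssim e^{a|t|^2}.
\]
By \eqref{J} and the Cauchy--Schwarz inequality, $|J_\tau(t)|^2w_a(t)\lesssim\E(|g|^2w_a)(u+\sqrt\tau Z)$. Hence $\int_{|t|\le R}|J_\tau|^2w_a\lesssim\delta^2$.

Insert this bound and Lemma \ref{lemJ} into \eqref{semi} with $\tau_1=1-\delta^2$, and use \eqref{end}. Since $\int_0^{\tau_1}(1-\tau^2)^{-1}\dd\tau\lesssim K$, the ball $|t|\le R$ contributes $\preceq\delta^\theta$ to $\|\widehat\mu-\kappa\psi\|_a$. Its complement contributes $\lesssim\delta$. The assertion follows from \eqref{kappa}.
\end{proof}

\section{Stability of the equation behind $T_{n,a}$}\label{secT}
The function $-\Delta\widehat\mu$ is the Fourier transform of $|y|^2\mu({\rm d}y)$, and so it reacts weakly to changes of $\mu$ near the origin. For $d\ge2$ this leads to a much weaker inequality.

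\begin{theorem}\label{thmT}
Let $\mu$ be standardized and $\|\Delta f\|_a\le\delta$. Then $\|f\|_a\le2\delta/a$ if $d=1$, and $\|f\|_a\lesssim(\log(1/\delta))^{-(d+3)/2}$ if $d\ge2$.
\end{theorem}

\begin{proof}
For $d=1$, repeat the argument following \eqref{hardy} with both $a+1$ and $a-1$ replaced by $a$.

Let $d\ge2$, $M=d+3$, $\nu=|y|^2\mu$ and $\nu_0=|y|^2\gamma$. The moments of $\mu$ and $\gamma$ agree up to order two, so
\[
f(t)=\int v\dd(\nu-\nu_0),\qquad v(y)=\frac{e^{\ii t^\top y}-1-\ii t^\top y+(t^\top y)^2/2}{|y|^2},\quad v(0)=0.
\]
Let $C_t$ denote bounds of the form $C(1+|t|)^C$, and put $y_*=\min(|y|,1)$. We have $|v|\le|t|^2$ and $|\nabla^jv(y)|\le C_ty_*^{1-j}$ for $1\le j\le M+1$.

Choose an even real Schwartz function $\chi$ such that $\widehat\chi$ equals $1$ near $0$ and vanishes for $|t|\ge1/2$. Put $R^2=a^{-1}\log(1/\delta)$ and $\chi_R=R^d\chi(R\,\cdot)$. Then
\begin{equation}\label{band}
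\int_{|t|\le R}|\widehat\nu-\widehat\nu_0|^2\le e^{aR^2}\delta^2=\delta .
\end{equation}
Since $v$ is Lipschitz, $|v-v*\chi_R|\le C_t/R$. Also, the Taylor remainder of order $M$ of $v$ at $y\ne0$, with increment $x$, is at most $C_t|x|^{M+1}y_*^{-M}$. For $|x|\le y_*/2$ this is Taylor's theorem, and otherwise it holds term by term. All moments of $\chi$ of positive order vanish, and hence
\[
|v-v*\chi_R|(y)\le C_tR^{-1}\big((1+R|y|)^{-M}+R^{-M}\big).
\]
The function $\omega=(1+|\cdot|)^{-M}*\chi^2$ satisfies $\omega\asymp(1+|\cdot|)^{-M}$, and $\widehat\omega$ is bounded and supported in the unit ball. By \eqref{band},
\[
\int(1+R|y|)^{-M}\nu({\rm d}y)\lesssim\int\omega(Ry)\,\nu_0({\rm d}y)+\delta^{1/2}\lesssim R^{-d-2},
\]
and the same bound holds for $\nu_0$. Thus $\int|v-v*\chi_R|\dd(\nu+\nu_0)\le C_tR^{-d-3}$.

The remaining part of $f(t)$ is at most $|t|^2\|z\|_{L^1}$ in modulus, where $z=\chi_R*(\nu-\nu_0)$. Put $L=\delta^{-1/(d+4)}$. By \eqref{band}, $\int_{|y|\le2L}|z|\lesssim L^{d/2}\delta^{1/2}=L^{-2}$. As $\nu$ and $\nu_0$ have the same mass, Parseval's identity gives
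\[
\nu(|y|>L)\lesssim\int\big(1-e^{-|y|^2/L^2}\big)\dd\nu\le\int\big(1-e^{-|y|^2/L^2}\big)\dd\nu_0+CL^{d/2}\delta\lesssim L^{-2}.
\]
The rapid decay of $\chi$ then yields $\int_{|y|>2L}|z|\lesssim L^{-2}$. Altogether $|f(t)|\le C_tR^{-d-3}$, which proves the theorem.
\end{proof}

\section{The tests under arbitrary alternatives}\label{secalt}
Without moments, the standardizing map need not converge. We therefore bound the sampling error over all affine maps at once. The next lemma is an instance of the method of \cite{YC,Sr}. Put
\[
D_n=\sup_A\Big\|\frac1n\sum_{j=1}^ne^{\ii t^\top AX_j}-\widehat{P^A}(t)\Big\|_b .
\]
By continuity in $A$, the supremum may be taken over a countable set.

\begin{lemma}\label{lememp}
For all $P$, $n$ and $x\ge0$, we have $\PP(D_n\ge Cn^{-1/2}+x)\le\exp(-\frac n2(b/\pi)^{d/2}x^2)$.
\end{lemma}

\begin{proof}
Changing one observation changes $D_n$ by at most $2(\pi/b)^{d/4}/n$. By McDiarmid's inequality, it suffices to show that $\E D_n\lesssim n^{-1/2}$. Let $\xi_j$ be independent random signs and $k_A(x,y)=\exp(-|Ax-Ay|^2/(4b))$. Symmetrization and Jensen's inequality give
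\[
(\E D_n)^2\lesssim\frac1n+\frac1n\,\E\sup_A\Big|\frac1n\sum_{i<j}\xi_i\xi_jk_A(X_i,X_j)\Big| .
\]
The $k_A$ take values in $[0,1]$, and their logarithms lie in a finite-dimensional vector space. They thus form a VC-subgraph class, whose covering numbers in $L^2$ of any probability measure are at most $(C/\epsilon)^C$ for $0<\epsilon\le1$ \cite[Section 2.6]{VW}.

For a Rademacher chaos process of order two, the expected supremum of the increments is at most a constant times $\int_0^\infty\log N(\epsilon)\dd\epsilon$, where $N$ is the covering number in the $L^2$-metric of the process \cite[Corollary 5.1.8]{PG}. We apply this conditionally on the sample. The metric is dominated by the $L^2$-metric of the empirical law of the pairs $(X_i,X_j)$, $i<j$, and each variable of the process has variance at most $1$. So the last expectation is bounded.
\end{proof}

\begin{theorem}\label{thmpower}
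Let $b\ge a>0$. For each of the two tests, inequality \eqref{main} holds with $\varepsilon_n$ from Table \ref{rates}, for every law $P$ on $\R^d$ and every $n\ge\max(d+1,3)$.
\end{theorem}

\begin{proof}
Since $\rho$ is bounded, we may enlarge $C$ and assume that $n$ is large. If $H_0$ is not rejected, then $S_n$ is nonsingular and the statistic is at most $C$. Apply Theorem \ref{thmU} or Theorem \ref{thmT}, with $\delta=Cn^{-1/2}$, to the empirical law of the $Y_{n,j}$. This gives $\|\psi_n-\psi\|_a\lesssim\varepsilon_n$. The choice $Ax=S_n^{-1/2}(x-\overline X_n)$ shows that
\begin{equation}\label{tri}
\rho(P)\le\|\psi_n-\psi\|_a+D_n .
\end{equation}
Hence $D_n\ge\rho(P)-C\varepsilon_n$. Lemma \ref{lememp} finishes the proof, because $n^{-1/2}\lesssim\varepsilon_n$.
\end{proof}

\begin{corollary}\label{corcons}
If $P\notin\mathcal N_d$, then almost surely
\[
\liminf_{n\to\infty}\frac{U_{n,a}}n>0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{T_{n,a}}n>0 .
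\]
Both tests are consistent against $P$, and their type II errors decrease exponentially in $n$.
\end{corollary}

\begin{proof}
Suppose $\rho(P)=0$. Then $\widehat{P^{A_k}}\to\psi$ almost everywhere for some sequence $A_k$. So $P^{A_k}\to\gamma$ weakly, and the characteristic functions converge locally uniformly. It follows that $P$ is not concentrated on a hyperplane, for otherwise each $|\widehat{P^{A_k}}|$ would equal $1$ on a line through $0$. By the convergence of types theorem \cite{Bi}, a nondegenerate limit of affine images of a nondegenerate law is itself a nonsingular affine image of that law. Thus $P\in\mathcal N_d$, a contradiction.

So $\rho(P)>0$, and \eqref{main} gives the exponential decay. By Lemma \ref{lememp} and the Borel--Cantelli lemma, $D_n\to0$ almost surely. By \eqref{tri}, eventually either $S_n$ is singular or $\|\psi_n-\psi\|_a\ge\rho(P)/2$. Theorems \ref{thmU} and \ref{thmT} now give the first assertion.
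\end{proof}

The almost sure limit in Theorem 4.1 of \cite{DEHb} does not need a fourth moment either. If $P$ is standardized, then $n^{-1}\sum_j|Y_{n,j}-X_j|^2\to0$ almost surely. The empirical law of the $Y_{n,j}$ therefore converges to $P$ weakly and with second moments. By \eqref{g} and dominated convergence, $U_{n,a}/n\to\|H\widehat P\|_a^2$.

\section{Alternatives that remain undetected}\label{secsharp}
We now show that the rates in Table \ref{rates} are properties of the tests and not of our proofs.

\begin{theorem}\label{thmsharp}
Consider either test, and let $b\ge a>0$ and $0<\eta_n\to0$. Take $\varepsilon_n$ from Table \ref{rates}, with $(\log n)^C$ replaced by $(\log n)^{-C}$, for a suitable $C$, in the case of $U_{n,a}$ with $d\ge2$ and $a>1$. There are standardized laws $P_n$ such that $\rho(P_n)\ge\eta_n\varepsilon_n$ for all large $n$, while the power against $P_n$ at sample size $n$ tends to $\alpha$.
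\end{theorem}

Let $\cT\subset\HH_b$ be the space of functions $\Pi\psi$, where $\Pi$ is a complex polynomial of degree at most two with $\Pi(0)=0$.

\begin{lemma}\label{lemlocal}
Let $\sigma_n\ne0$ be real functions that are orthogonal to all polynomials of degree at most two and satisfy $\sup|\sigma_n/\varphi|\to0$. For large $n$, let $P_n$ have the density $\varphi+\sigma_n$.
\begin{enumerate}
\item[a)] If $\sqrt n\|H\widehat\sigma_n\|_a\to0$, the power of $U_{n,a}$ against $P_n$ tends to $\alpha$. The same holds for $T_{n,a}$ if $\sqrt n\|\Delta\widehat\sigma_n\|_a\to0$.
\item[b)] We have $\rho(P_n)\ge\inf_{v\in\cT}\|\widehat\sigma_n-v\|_b-o(\|\widehat\sigma_n\|_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The statistic equals $\|n^{-1/2}\sum_jF(Y_{n,j})\|_a^2$, where $F(y)(t)$ is $(|y|^2+|t|^2-d)e^{\ii t^\top y}$ or $|y|^2e^{\ii t^\top y}+\Delta\psi(t)$. The map $F:\R^d\to\HH_a$ and its first two derivatives are $O(1+|y|^2)$. The $P_n$ are standardized, and their densities are eventually at most $2\varphi$. As in \cite{HW}, we have $\sqrt n\,\overline X_n=O_\PP(1)$ and
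\[
\sqrt n(S_n^{-1/2}-\Id)=-\frac1{2\sqrt n}\sum_j(X_jX_j^\top-\Id)+o_\PP(1).
\]
Taylor's formula and Chebyshev's inequality give $n^{-1/2}\sum_jF(Y_{n,j})=n^{-1/2}\sum_j\widetilde F(X_j)+o_\PP(1)$, both under $P_n$ and under $\gamma$, where
\[
\widetilde F(x)=F(x)-\E\,F'(Z)\big[x+\tfrac12(xx^\top-\Id)Z\big].
\]
By assumption, $\int\widetilde F\dd P_n=\int F\dd P_n=o(n^{-1/2})$, while $\int\widetilde F\dd\gamma=0$. Take i.i.d.\ pairs $(X_j,Z_j)$ with marginals $P_n$ and $\gamma$ and with $\PP(X_1\ne Z_1)\to0$. Then
\[
\E\Big\|\frac1{\sqrt n}\sum_j\big(\widetilde F(X_j)-\widetilde F(Z_j)\big)\Big\|_a^2\le o(1)+\E\|\widetilde F(X_1)-\widetilde F(Z_1)\|_a^2\to0 .
\]
So the statistic has the same continuous limit law under $P_n$ as under $H_0$.

b) Choose $A_n$ with $\|\widehat{P_n^{A_n}}-\psi\|_b\le\rho(P_n)+\|\widehat\sigma_n\|_b/n\le2\|\widehat\sigma_n\|_b$. By orthogonal invariance and polar decomposition, we may take $A_nx=M_nx+m_n$ with $M_n$ symmetric and positive definite. Since $\|\sigma_n\|_{L^1}\to0$, we have $\gamma^{A_n}\to\gamma$, and therefore $s_n=|M_n-\Id|+|m_n|\to0$. Expansion in $\HH_b$ gives
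\[
\widehat{P_n^{A_n}}-\psi=\widehat\sigma_n+\big(\ii t^\top m_n-t^\top(M_n-\Id)t\big)\psi+o(s_n).
\]
The middle term belongs to $\cT$ and has norm $\asymp s_n$. Hence $s_n\lesssim\|\widehat\sigma_n\|_b$, and b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
Since $\eta_n$ may be replaced by $\sqrt{\eta_n}$, it suffices to achieve $\rho(P_n)\gtrsim\eta_n\varepsilon_n$. In each case we apply Lemma \ref{lemlocal}.

\medskip\noindent\emph{Step 1: the rate $n^{-1/2}$.}
Fix a bounded $h\ne0$ that is orthogonal in $L^2(\gamma)$ to the polynomials of degree at most two. Take $\sigma_n=\eta_nn^{-1/2}h\varphi$. The function $\widehat{h\varphi}$ is nonzero and $O(|t|^3)$ at $0$, so it does not belong to $\cT$.

\medskip\noindent\emph{Step 2: $U_{n,a}$ with $d\ge4$ and $a<1$.}
Put $L^2=(\log n)/18$ and $\ell_n=\ell(n^{-1/2})$. Let $\zeta_1,\zeta_2\ge0$ be smooth radial functions. We require that $\zeta_1=1$ on $|y|\le1/2$, that $\zeta_1=0$ on $|y|\ge1$, and that $\zeta_2\ne0$ is supported in $2\le|y|\le3$. Define
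\[
\nu_1(y)=\frac{\zeta_1(y/L)}{(1+|y|^2)^2},\qquad\nu_2(y)=\lambda L^{-4}\zeta_2(y/L),\qquad\nu=\nu_1-\nu_2 ,
\]
where $\lambda$ is chosen so that $\int(|y|^2-d)\nu=0$. Since $\int(|y|^2-d)\nu_1\asymp L^{d-2}$, we have $\lambda\asymp1$. Moreover, $(4L^2-d)\int\nu_2\le L^2\int\nu_1$, so $m:=\int\nu\asymp\int\nu_1\asymp\ell_n^2$. Both $\nu$ and $H\nu$ are $O((1+|y|^2)^{-1})$ and vanish for $|y|>3L$. Their $L^2$-norms are therefore $\lesssim\ell_n$.

Take $\sigma_n=\eta_nn^{-1/2}\ell_n^{-1}(\nu-m\varphi)$. Its moments up to order two vanish, $\sup|\sigma_n/\varphi|\lesssim n^{-1/4}$, and $\sqrt n\|H\widehat\sigma_n\|_a\lesssim\eta_n$. In $\HH_b$,
\[
\widehat\sigma_n=-\eta_nn^{-1/2}\ell_n^{-1}m\,(\psi+o(1)).
\]
As $\psi\notin\cT$, we get $\rho(P_n)\gtrsim\eta_nn^{-1/2}\ell_n$.

\medskip\noindent\emph{Step 3: Laguerre functions.}
Let $d\ge2$, $\beta=d/2+2$ and $Q(y)=y_1^3-3y_1y_2^2$. We say that a function is of type $Q$ if it is $Q$ times a radial function. Since $Q$ is a harmonic cubic form, such functions are orthogonal, on each centered sphere, to the polynomials of degree at most two. By the Hecke--Bochner identity, the type is preserved by the Fourier transform, and hence by Gaussian convolution. For $\sigma_n$ of type $Q$, Lemma \ref{lemlocal}\,b) thus gives $\rho(P_n)\gtrsim\|\widehat\sigma_n\|_b$.

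Let $F_p=Qe^{-p|y|^2/2}$. Then $\widehat F_p=-\ii(2\pi)^{d/2}p^{-\beta-1}F_{1/p}$ and $\int F_pF_{p'}=C(p+p')^{-\beta-1}$. With $p_0=1/(2b+2)$, the function $\widehat F_{p_0}/w_b$ belongs to $\HH_b$. Parseval's identity therefore yields
\begin{equation}\label{lowrho}
\rho(P_n)\gtrsim\int\sigma_nF_{p_0}.
\end{equation}
Let $L_k^\beta$ be the Laguerre polynomials, and put $E_k(y)=Q(y)L_k^\beta(c|y|^2)e^{-(1+c)|y|^2/2}$. Their generating function gives
\[
\sum_kz^kE_k=(1-z)^{-\beta-1}F_{p(z)},\qquad p(z)=1+c\,\frac{1+z}{1-z}=(1+c)\frac{1+qz}{1-z}.
\]
Comparing coefficients, and using $a(c^2-1)=1$, we find
\begin{align}
\widehat E_k(t)&=-\ii C(-q)^kQ(t)L_k^\beta(ac|t|^2)e^{-a(c-1)|t|^2/2},\nonumber\\
N_k(p):=\int E_kF_p&=C\binom{k+\beta}k\frac{(1+p-c)^k}{(1+p+c)^{k+\beta+1}}.\label{N}
\end{align}
In particular, the $\widehat E_k$ are orthogonal in $\HH_a$, and
\begin{equation}\label{normE}
\|\widehat E_k\|_a^2\asymp k^\beta q^{2k}.
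\end{equation}
From now on $k$ is large and even, so that $N_k\ge0$.

\medskip\noindent\emph{Step 4: $T_{n,a}$ with $d\ge2$.}
We use the inequality $|L_k^s(x)|e^{-x/2}\le\binom{k+s}k$ for $s,x\ge0$, and the identity $xL_k^\beta=(\beta-1)L_k^{\beta-1}-(k+1)L_{k+1}^{\beta-2}$; see 18.14.8, 18.9.13 and 18.9.14 in \cite{DLMF}. They imply
\[
|L_k^\beta(x)|e^{-x/2}\lesssim\min(k^\beta,k^{\beta-1}/x)\le k^{\beta-1/2}x^{-1/2}.
\]
Choose $k$ with $q^k\asymp1/n$, and take $\sigma_n=\eta_nk^{1/2-\beta}E_k/|y|^2$. Then $\sup|\sigma_n/\varphi|\lesssim\eta_n$, and $\sqrt n\|\Delta\widehat\sigma_n\|_a\to0$ by \eqref{normE}. By \eqref{N},
\[
\int\frac{E_kF_{p_0}}{|y|^2}\dd y=\frac12\int_{p_0}^\infty N_k(p)\dd p\ge\frac12\int_k^{2k}N_k(p)\dd p\gtrsim1 .
\]
Since $\beta-1/2=(d+3)/2$ and $k\asymp\log n$, \eqref{lowrho} gives the claim.

\medskip\noindent\emph{Step 5: $U_{n,a}$ with $d\ge2$ and $a\ge1$.}
The function $v_k=E_k/\psi$ is odd, belongs to $\cE_{2k+3}$, and has $L^2$-norm $\asymp k^{\beta/2}$. Hence $|\nabla v_k|+(1+|y|)|v_k|\le k^C$. Consequently, $|\E v_k(x+sZ)|\le k^C\min(|x|,|x|^{-1})$ for $0\le s\le1$. It follows that
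\[
h_k(y)=\int_0^1\E\,v_k\Big(\lambda y+\sqrt{(1-\lambda^2)/2}\,Z\Big)\frac{{\rm d}\lambda}{2\lambda}
\]
is of type $Q$ and satisfies $|h_k|\le k^C$. This is the Ornstein--Uhlenbeck solution of $-\Delta h_k+2y^\top\nabla h_k=v_k$. Equivalently, $H(\psi h_k)=E_k$.

Put $M_k(p)=\int\psi h_kF_p$. From $HF_p=[-2(1-p^2)\partial_p+p(d+6)-d]F_p$ and the symmetry of $H$, we obtain
\[
(IM_k)'(p)=-\frac{I(p)N_k(p)}{2(1-p^2)},\qquad I(p)=(1-p)^{3/2}(1+p)^{(d+3)/2},\quad0<p<1.
\]
Since $I(1)=0$ and $N_k\ge0$, \eqref{N} yields
\begin{equation}\label{M}
M_k(p_0)\gtrsim\int_{1-1/k}^1(1-p)^{1/2}N_k(p)\dd p\gtrsim k^{\beta-3/2}r^k .
\end{equation}

If $a>1$, choose $k$ with $q^k\asymp n^{-1/2}$, and take $\sigma_n=k^{-C_1}\psi h_k$ with a sufficiently large constant $C_1$. By \eqref{normE}, Lemma \ref{lemlocal} applies. Since $r^k\asymp n^{-\theta/2}$, \eqref{lowrho} and \eqref{M} give $\rho(P_n)\ge n^{-\theta/2}(\log n)^{-C}$.

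If $a=1$, then $q=r$. Choose an integer $K$ with $q^{-2K}\asymp n^{1/4}$, and take
\[
\sigma_n=\eta_nn^{-1/2}K^{-(\beta+1)/2}\sum_{K\le k\le2K,\ k\text{ even}}q^{-k}\psi h_k .
\]
Then $\sup|\sigma_n/\varphi|\le K^Cn^{-1/4}$. By orthogonality and \eqref{normE}, $\sqrt n\|H\widehat\sigma_n\|_a\lesssim\eta_n$. Finally, \eqref{lowrho} and \eqref{M} give
\[
\rho(P_n)\gtrsim\eta_nn^{-1/2}K^{\beta/2-1}\asymp\eta_nn^{-1/2}(\log n)^{d/4}.\qedhere
\]
\end{proof}

\section{Conclusions and outlook}\label{secconc}
Both tests are consistent against every nonnormal law, as conjectured in \cite{DEHa,DEHb}, and neither moments nor a density are needed. Their uniform behavior, however, is very different. The test based on $U_{n,a}$ attains the rate $n^{-1/2}$ if and only if $d=1$, or $d\in\{2,3\}$ and $a<1$. No test can do better, since the alternatives of Step 1 have $\chi^2$-divergence $o(1/n)$ from $\gamma$. The test based on $T_{n,a}$ has a logarithmic rate as soon as $d\ge2$.

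These losses are caused by the differential operators and not by the weight alone. Indeed, \eqref{tri} and Lemma \ref{lememp} give the rate $n^{-1/2}$ for the BHEP statistic $n\|\psi_n-\psi\|_a^2$, for all $a$ and $d$.

The simulations in \cite{DEHb} led its authors to prefer $T_{n,a}$. For $d\ge2$, worst-case asymptotics favor $U_{n,a}$ with $a<1$ instead. The two findings are compatible, since the simulations concern a fixed list of alternatives and small samples. We have not determined the exact power of $\log n$ for $a>1$, nor the dependence of the constants on $a$ and $d$. The latter would be needed for a data-driven choice of $a$.

\begin{thebibliography}{99}
\bibitem{Ba} A.~D. Barbour. Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84:297--322, 1990.
\bibitem{BH} L.~Baringhaus and N.~Henze. A consistent test for multivariate normality based on the empirical characteristic function. \emph{Metrika} 35:339--348, 1988.
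\bibitem{BSGM} A.~Barp, C.-J. Simon-Gabriel, M.~Girolami and L.~Mackey. Targeted separation and convergence with kernel discrepancies. arXiv:2209.12835.
\bibitem{Bi} P.~Billingsley. Convergence of types in $k$-space. \emph{Z. Wahrsch. Verw. Gebiete} 5:175--179, 1966.
\bibitem{Cs} S.~Cs\"org\H{o}. Consistency of some tests for multivariate normality. \emph{Metrika} 36:107--116, 1989.
\bibitem{PG} V.~H. de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DEHa} P.~D\"orr, B.~Ebner and N.~Henze. Testing multivariate normality by zeros of the harmonic oscillator in characteristic function spaces. \emph{Scand. J. Stat.} 48, 2021. arXiv:1909.12624.
\bibitem{DEHb} P.~D\"orr, B.~Ebner and N.~Henze. A new test of multivariate normality by a double estimation in a characterizing PDE. \emph{Metrika} 84:401--427, 2021. arXiv:1911.10955.
\bibitem{EH} B.~Ebner and N.~Henze. Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. \emph{TEST} 29:845--892, 2020.
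\bibitem{EH2} B.~Ebner and N.~Henze. On the eigenvalues associated with the limit null distribution of the Epps--Pulley test of normality. arXiv:2109.04897.
\bibitem{GPT} N.~Gkoumas, N.~Papadatos and S.~Trevezas. Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.
\bibitem{GM} J.~Gorham and L.~Mackey. Measuring sample quality with kernels. \emph{Proc. ICML}, 2017. arXiv:1703.01717.
\bibitem{HW} N.~Henze and T.~Wagner. A new approach to the BHEP tests for multivariate normality. \emph{J. Multivariate Anal.} 62:1--23, 1997.
\bibitem{DLMF} F.~W.~J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{Sr} B.~Sriperumbudur. On the optimal estimation of probability measures in weak and strong topologies. \emph{Bernoulli} 22:1839--1893, 2016.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
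\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{YC} Y.~Ying and C.~Campbell. Rademacher chaos complexities for learning the kernel problem. \emph{Neural Comput.} 22:2858--2886, 2010.
\end{thebibliography}

\end{document}
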